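\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ct}{c_{\rm t}}
\newcommand{\Bs}{B^\star_{\rm state}}
\newcommand{\Bv}{B^\star_{\rm vel}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\act}{\mathsf I}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\title{When Does Waiting Make a Physical Law Cheaper to Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
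\maketitle

\begin{abstract}
Yuan and Liu showed that recovering a Lipschitz vector field in dimension $d$ to squared error $\eps$ costs $\Theta(\eps^{-(d+4)/2})$ from noisy states and $\Theta(\eps^{-(d+2)/2})$ from noisy values of the field. Their optimal experiments are very short, and the price $\ct$ of elapsed time does not affect the exponent. We ask whether conservation laws make long experiments worthwhile. For Lipschitz integrable Hamiltonian laws in a fixed neighborhood of a nondegenerate reference, we prove that state readouts have minimax cost
\[
 \Theta\bigl(\eps^{-d/2}\,[\,1+(\ct/\eps)^{2/3}\,]\bigr),
\]
uniformly over $0\le\ct\le1$. Direct field readouts still cost $\Theta(\eps^{-(d+2)/2})$, so the ranking of the two instruments is reversed. When time is free, the cost has the order of the metric entropy. An uncalibrated position sensor attains the same cost for mechanical systems. The exponent $(d+4)/2$ returns if competing laws need not conserve energy, if the frequency map is stationary at some point, or if only energy is conserved and there are at least two degrees of freedom. For radial motion, the cost is $\eps^{-5/3}$ near inverse-square attraction and $\eps^{-3}$ near a linear restoring force, at any fixed positive price of time.
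\end{abstract}

\section{Introduction}
Two clocks whose rates differ by one part in a million can be told apart by eye, provided the observer waits long enough. The clocks accumulate the discrepancy, and the observer only has to read it. An experimenter who wants to recover a law of motion may hope for similar help from the dynamics. This report asks when that help is available for an entire unknown vector field, and how much it is worth when waiting must be paid for.

For the class of all Lipschitz fields, it is worth at most a constant factor. \citet{yuanliu} charge for resets, noisy readouts, and elapsed time. They prove that very short episodes are optimal, even against adaptive policies with unlimited durations. Their difficult laws speed a particle up and then slow it down, so that no delay accumulates. Such laws compress phase space. The running example of the same paper, however, consists of two conservative forces, and it is natural to ask what recovery costs when the competing explanations are conservative too.

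Consider those two forces, inverse-square attraction and a linear restoring force, at unit angular momentum. The radius $r$ and radial velocity $v$ evolve under the Hamiltonians
\begin{equation}\label{eq:example}
 H_{\rm Kepler}=\frac{v^2}2+\frac1{2r^2}-\frac1r,
 \qquad
 H_{\rm Hooke}=\frac{v^2}2+\frac1{2r^2}+\frac{r^2}2 .
\end{equation}
In both systems, closed curves surround the point $(r,v)=(1,0)$. Under the first law the period increases with the energy. Two preparations therefore stay in step only if they lie on the same energy curve, and a late comparison tests this very precisely. Under the second law every period is $\pi$, and the comparison is uninformative. We show that this difference changes the minimax exponent, although the candidate laws form an infinite-dimensional class in each case and are only Lipschitz.

The relevant benchmarks come from nonparametric estimation. From $B$ noisy values of a Lipschitz field, the optimal squared error has order $B^{-2/(d+2)}$ \citep{stone}. From noisy trajectories it has order $B^{-2/(d+4)}$, both for specified designs \citep{schoetz,schoetzsiebel} and for adaptive ones \citep{yuanliu}. Hamiltonian structure has been built into neural models \citep{greydanus}, and \citet{hu} give finite-sample bounds for kernel estimators fitted to transitions of a Hamiltonian flow. These works do not determine optimal experiments or minimax costs. We obtain the squared error $B^{-2/(d+4/3)}$ when time is charged and $B^{-2/d}$ when it is free. Both are faster than the regression rate, on a class with the same order of metric entropy as the Lipschitz ball. We know of no earlier result of this kind for vector fields.

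Several ingredients have a long history. The frequency of a noisy sinusoid can be estimated at rate $T^{-3/2}$ \citep{walker}. Geometrically increasing durations resolve phase ambiguities in robust phase estimation \citep{kimmel} and in Heisenberg-limited learning of finitely many quantum couplings \citep{huang}. \citet{dutkiewicz} give obstructions to that gain in the absence of control. Frequency maps are a standard diagnostic for invariant tori \citep{laskar}, and the shapes of tori are used to infer forces in galactic dynamics \citep{pricewhelan}. Locating a smooth surface by line searches and interpolation is familiar from active learning \citep{castro}. Our contribution is a design that turns phase comparisons into an estimate of the whole field, together with matching lower bounds.

Section~\ref{sec:problem} defines the experiments and the law classes. Section~\ref{sec:gain} gives the cost of an integrable law, and Section~\ref{sec:nogain} identifies three situations in which the gain disappears. Section~\ref{sec:scope} discusses the scope of the results. The appendices contain the complete proofs.

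\section{Problem Formulation}\label{sec:problem}
Write $\|f\|_{0,1}=\max\{\sup|f|,\operatorname{Lip}f\}$ and $\|f\|_{1,1}=\max\{\sup|f|,\|\partial f\|_{0,1}\}$, using Euclidean and operator norms. A law is a field $F:\R^d\to\R^d$ with $\|F\|_{0,1}<\infty$. Its flow is $\phi_t^F$, and there is no control input. An estimate is evaluated on a compact set $D$ with nonempty interior by
\[
 \rho(F,\widehat F)^2=\int_D|F-\widehat F|^2\,dx .
\]

We use the two catalogs of \citet[Section~6]{yuanliu}, without confining resets to the unit cube. A state episode resets exactly to a chosen point $x$ and reads the state at times $0<\tau_1<\dots<\tau_k$. It returns the values $\phi^F_{\tau_i}(x)$ with independent $N(0,\sigma^2\Id)$ errors, at cost
\[
 c_{\rm r}+k+\ct\tau_k .
\]
A direct readout returns $F(x)$ with the same noise, at cost $1+c_{\rm r}$. A policy may randomize and may choose each episode from earlier results. Its total cost must respect the budget on every run. For a class $\mathcal C$ of laws, let $\Bs(\mathcal C,\eps)$ and $\Bv(\mathcal C,\eps)$ be the infima of the budgets at which the respective catalogs permit $\sup_{F\in\mathcal C}\E_F\rho(F,\widehat F)^2\le\eps$.

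We fix $\sigma>0$ and $c_{\rm r}\ge0$. The symbol $\asymp$ means that a ratio is bounded above and below for all sufficiently small $\eps$, uniformly over $\ct\in[0,1]$. A fixed price $\ct>1$ has the same order of cost as $\ct=1$. Every class bounded in $\|\cdot\|_{0,1}$ satisfies
\begin{equation}\label{eq:baseline}
 \Bs(\mathcal C,\eps)\le C\eps^{-(d+4)/2},\qquad
 \Bv(\mathcal C,\eps)\le C\eps^{-(d+2)/2}.
\end{equation}
These bounds come from the designs of Yuan and Liu. Cover $D$ by $O(h^{-d})$ cubes of side $h$. In each cube, average $h^{-4}$ difference quotients of duration $h$, or $h^{-2}$ direct readouts. The squared bias and the variance are then $O(h^2)$.

Our classes are neighborhoods of a reference law $F_0$. The reference is integrable, and is described in action--angle coordinates \citep{arnold}. Put $\T^n=\R^n/\Z^n$.

\begin{assumption}[Integrable reference]\label{ass:ref}
Let $d=2n$, and let $V\subset V'\subset V''$ be closed cubes in $\R^n$, each in the interior of the next. There is a smooth symplectic embedding $\chi$ of a neighborhood of $\T^n\times V''$ into $\R^d$, in whose coordinates $F_0$ reads $\dot\theta=\nabla K_0(p)$, $\dot p=0$. The function $K_0$ is smooth, $\nabla K_0\ne0$ on $V''$, and $D=\chi(\T^n\times V)$.
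\end{assumption}

Fix a radius $s>0$, smaller than the distance from $V'$ to the complement of $V''$. The radius does not shrink with $\eps$. We consider three nested classes.
\begin{itemize}[leftmargin=1.5em]
\item The \emph{Lipschitz laws} $\mathcal L_s$ are those with $\|F-F_0\|_{0,1}\le s$.
\item The \emph{Hamiltonian laws} $\mathcal H_s$ are the members of $\mathcal L_s$ that read $\dot\theta=\partial_pH$, $\dot p=-\partial_\theta H$ on $\T^n\times V''$, for some function $H$.
\item The \emph{integrable laws} $\mathcal I_s$ are the members of $\mathcal H_s$ whose Hamilton--Jacobi equation
\begin{equation}\label{eq:HJ}
 H\bigl(\theta,I+\partial_\theta S(\theta,I)\bigr)=K(I),\qquad(\theta,I)\in\T^n\times V',
\end{equation}
has a $C^1$ solution $(S,K)$ with $S(0,I)=0$, $\|\partial_\theta S\|_{1,1}\le s$, and $\|\nabla K-\nabla K_0\|_{0,1}\le s$.
\end{itemize}
Equation~\eqref{eq:HJ} says that each graph $p=I+\partial_\theta S(\theta,I)$ is an invariant torus. The $n$ actions $I$ are conserved, and the motion on the torus has frequency $\omega(I)=\nabla K(I)$. The learner knows the reference, but knows neither the tori nor their frequencies. In particular, $S$ is an unknown function of all $d$ variables.

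Both systems in~\eqref{eq:example} satisfy Assumption~\ref{ass:ref} on any compact annulus of closed orbits, after the field is cut off away from the annulus. The action $p$ is the enclosed area, and
\begin{equation}\label{eq:exampleK}
 K_{\rm Kepler}(p)=-\tfrac12\bigl(1+p/2\pi\bigr)^{-2},\qquad K_{\rm Hooke}(p)=1+p/\pi .
\end{equation}

\section{The Experimental Cost of an Integrable Law}\label{sec:gain}
Waiting separates neighboring tori when their frequencies differ. The usual form of this requirement is the twist condition $\det\nabla^2K_0\ne0$.

\begin{theorem}[Minimax cost under twist]\label{thm:main}
Let Assumption~\ref{ass:ref} hold, and suppose that $\det\nabla^2K_0\ne0$ on $V$. For every sufficiently small fixed $s>0$,
\begin{equation}\label{eq:main}
 \Bs(\mathcal I_s,\eps)\asymp\eps^{-d/2}\Bigl[1+\Bigl(\frac{\ct}{\eps}\Bigr)^{2/3}\Bigr].
\end{equation}
An explicit adaptive design of deterministic cost attains the upper bound, using only resets within distance $O(s)$ of $D$. The lower bound holds for every adaptive policy and estimator.
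\end{theorem}

To see where the exponent comes from, put $h=\sqrt\eps$. The field can be computed from the frequencies and the first derivatives of the family of tori. It therefore suffices to know the frequencies to accuracy $h$ and to locate a torus to accuracy $h^2=\eps$ in each of $h^{-d}$ cells. Two preparations whose actions differ by $\eps$ are about $T\eps$ apart after time $T$. Detecting this takes $k\asymp1+(T\eps)^{-2}$ readouts, and the minimum of $k+\ct T$ is the bracket in~\eqref{eq:main}.

The difficulty is that the phase also contains a bounded, unknown oscillation, which can be much larger than $T\eps$. The design cancels it by comparing nearby preparations. It traces each torus on successively finer grids, with the highest precision on the coarse grids, so that errors do not accumulate. Appendix~\ref{app:upper} gives the construction and Appendix~\ref{app:lower} the lower bound.

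The saving does not come from a smaller class of laws. Direct measurement gains nothing in order from the same prior knowledge.

\begin{proposition}[Direct field readouts]\label{prop:vel}
Under Assumption~\ref{ass:ref}, $\Bv(\mathcal C,\eps)\asymp\eps^{-(d+2)/2}$ for each $\mathcal C\in\{\mathcal I_s,\mathcal H_s,\mathcal L_s\}$.
\end{proposition}

At a fixed $\ct>0$, state readouts in Theorem~\ref{thm:main} are thus cheaper than direct readouts by a factor $\eps^{-1/3}$. On the full Lipschitz class they are more expensive by a factor $\eps^{-1}$.

The case $\ct=0$ has an information-theoretic meaning. At resolution $\sqrt\eps$, the metric entropy of $\mathcal I_s$ has order $\eps^{-d/2}$. The upper bound is the entropy of a Lipschitz ball \citep{kt}, and the lower bound follows by applying the Gilbert--Varshamov bound to the family of Lemma~\ref{lem:symplectic}. With free time, the design therefore spends a bounded number of noisy readouts per bit needed to describe the law.

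Since the design compares phases, it does not need an accurate measurement of the state. Suppose each readout returns $G(\phi^F_\tau(x))$ with Gaussian noise, where the sensor $G$ is unknown and may have fewer than $d$ coordinates. Call a smooth, globally Lipschitz sensor $G_0$ \emph{observing} if, for some delays $0\le t_1<\dots<t_m$, the map
\[
 E_0=\bigl(G_0\circ\phi^{F_0}_{t_i}\circ\chi\bigr)_{i=1}^m
\]
embeds a neighborhood of $\T^n\times V'$.

\begin{theorem}[Uncalibrated partial sensors]\label{thm:sensor}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let $G_0$ be observing. For every sufficiently small fixed $s>0$, the order~\eqref{eq:main} is also the minimax cost over all pairs $(F,G)$ with $F\in\mathcal I_s$ and $\|G-G_0\|_{0,1}\le s$. No calibration episode is needed.
\end{theorem}

The identity sensor is observing. So is the position sensor of a mechanical system with state $(q,\dot q)$. Indeed, the map $(q(0),[q(t)-q(0)]/t)$ converges in $C^1$ to the identity as $t\to0$, and is therefore an embedding for small $t>0$. For the Kepler example, the scalar radial sensor suffices.

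\section{What Waiting Cannot Reveal}\label{sec:nogain}
Theorem~\ref{thm:main} uses the Hamiltonian form, the twist condition, and a complete set of conserved quantities. The failure of any one of them can remove the entire gain.

\begin{theorem}[Return of the differentiation penalty]\label{thm:nogain}
One has $\Bs(\mathcal C,\eps)\asymp\eps^{-(d+4)/2}$, even when time is free, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal C=\mathcal L_s$. Here $d\ge1$, the law $F_0$, the domain $D$, and $s>0$ are arbitrary.
\item $\mathcal C=\mathcal I_s$, Assumption~\ref{ass:ref} holds, and $\nabla^2K_0=0$ at some point of $V$.
\item $\mathcal C=\mathcal H_s$, Assumption~\ref{ass:ref} holds, and $n\ge2$.
\end{enumerate}
\end{theorem}

Part~(a) localizes the lower bound of Yuan and Liu, which perturbs a constant drift, to every neighborhood of every law, including chaotic ones. We change the speed along the orbits by a coboundary, a classical operation on flows \citep[Section~2.2]{kh}. The resulting delay depends only on the two endpoints of the trajectory. Part~(b) obtains the same cancellation from a symplectic change of coordinates. \citet{schoetzsiebel} use related cancellations, as well as conjugates of a translation flow.

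Part~(c) rests on phase locking. With two degrees of freedom, an arbitrarily small perturbation creates a slow harmonic oscillation near a resonance. A second perturbation locks the remaining phase to that oscillation. The result is an invariant region on which all frequencies are constant. Such regions are analogous to the periodic spots of area-preserving maps \citep{gt}, and Lemma~\ref{lem:island} constructs them directly.

With one degree of freedom this mechanism is unavailable, and conservation of energy already implies integrability. The answer is then a dichotomy.

\begin{corollary}[Planar Hamiltonian laws]\label{cor:planar}
Let Assumption~\ref{ass:ref} hold with $n=1$. For every sufficiently small fixed $s>0$,
\[
 \Bs(\mathcal H_s,\eps)\asymp
 \begin{cases}
 \eps^{-1}+\ct^{2/3}\eps^{-5/3},&\text{if $K_0''$ has no zero in $V$},\\
 \eps^{-3},&\text{otherwise}.
 \end{cases}
\]
In both cases $\Bv(\mathcal H_s,\eps)\asymp\eps^{-2}$.
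\end{corollary}

By~\eqref{eq:exampleK}, inverse-square attraction falls in the first case and the linear restoring force in the second. In each case the competitors are all nearby Lipschitz Hamiltonian fields on the $(r,v)$ plane. They need not come from a central potential.

\section{Consequences and Scope}\label{sec:scope}
The table collects the orders of cost under Assumption~\ref{ass:ref}. All its classes have the same smoothness and the same order of metric entropy. They differ in whether the flow converts a local error in the law into a growing error in the state.

\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Candidate laws & Direct & States, fixed $\ct>0$ & States, $\ct=0$\\
\midrule
Lipschitz & $\eps^{-d/2-1}$ & $\eps^{-d/2-2}$ & $\eps^{-d/2-2}$\\
Hamiltonian, $d\ge4$ & $\eps^{-d/2-1}$ & $\eps^{-d/2-2}$ & $\eps^{-d/2-2}$\\
Integrable, $\nabla^2K_0=0$ somewhere & $\eps^{-d/2-1}$ & $\eps^{-d/2-2}$ & $\eps^{-d/2-2}$\\
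Integrable with twist & $\eps^{-d/2-1}$ & $\eps^{-d/2-2/3}$ & $\eps^{-d/2}$\\
\bottomrule
\end{tabular}
\end{center}

The gain relies on three idealizations of the acquisition model: resets are exact, the motion is deterministic, and closely spaced readouts have independent errors. The exact resets also supply the physical coordinates, which explains why calibration is unnecessary. The upper bound concerns a fixed small neighborhood of a known reference, away from equilibria and separatrices. We have not determined the cost for integrable laws whose Hessian is singular but nowhere zero, for Hamiltonian laws near a chaotic reference, or for smoother classes.

\appendix
\section{Action--Angle Variables and Phase Readings}\label{app:phase}
We identify points of the chart with their images under $\chi$. This changes distances, norms, and the loss by bounded factors. In this appendix and the next, $s$ is sufficiently small. Constants $c,C$ do not depend on $s$, $\eps$, $\ct$, or the unknown law and sensor. A constant $C_s$ may also depend on $s$.

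We use two elementary facts, for $k\in\{0,1\}$. First, if $f$ is smooth and $u,u_0$ are bounded in $\|\cdot\|_{k,1}$, then $\|f\circ u-f\circ u_0\|_{k,1}\le C\|u-u_0\|_{k,1}$. This follows by writing the difference as $\int_0^1\partial f(u_0+t(u-u_0))\,dt\,(u-u_0)$. Second, maps within a small distance $r$ of the identity in $\|\cdot\|_{k,1}$ have compositions and inverses within $Cr$ of the identity, on slightly smaller domains. This follows from the contraction principle and the chain rule.

Fix $F\in\mathcal I_s$, and put $W=\partial_\theta S$ and $b=\partial_IS$. Since $S(0,I)=0$, the function $S$ is the line integral of $W\cdot d\theta$ from $0$. Differentiating that integral in $I$ gives $\|b\|_{0,1}\le Cs$ and $\partial_\theta b=(\partial_IW)^\top$. On $\T^n\times V'$, define
\begin{equation}\label{eq:maps}
 \Psi_1(\theta,I)=(\theta+b(\theta,I),I),\qquad
 \Psi_2(\theta,I)=(\theta,I+W(\theta,I)),\qquad
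 \Phi=\Psi_2\circ\Psi_1^{-1}.
\end{equation}
The map $\Psi_1$ is a bijection of $\T^n\times V'$, and $\|\Phi-\mathrm{id}\|_{0,1}\le Cs$.

The matrix $\partial_\theta W$ is symmetric. Differentiating~\eqref{eq:HJ} therefore gives, with the derivatives of $H$ evaluated at $\Psi_2(\theta,I)$,
\begin{equation}\label{eq:dHJ}
 -\partial_\theta H=(\partial_\theta W)\,\partial_pH,\qquad
 (\Id+\partial_IW)^\top\partial_pH=\omega(I).
\end{equation}
Let $\theta(t)$ solve $\dot\theta=\partial_pH(\Psi_2(\theta,I))$ at fixed $I$. By the first identity, $\Psi_2(\theta(t),I)$ is a trajectory of $F$. By the second, $\theta(t)+b(\theta(t),I)$ has derivative $\omega(I)$. Hence
\begin{equation}\label{eq:flow}
 \phi_t^F\bigl(\Phi(\varphi,I)\bigr)=\Phi\bigl(\varphi+t\omega(I),I\bigr).
\end{equation}

Fix a closed cube $U$ with $V\subset\operatorname{int}U$ and $U\subset\operatorname{int}V'$. Every point $(\theta,p)\in\T^n\times U$ has a unique action $\act(\theta,p)$, the solution of $p=I+W(\theta,I)$. It satisfies
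\begin{equation}\label{eq:action}
 |\act(\theta,p)-p|\le s,\qquad
 |\act(\theta,p)-\act(\theta,p')-(p-p')|\le2s|p-p'|.
\end{equation}
In particular, $p\mapsto\act(\theta,p)$ and its inverse are $2$-Lipschitz.

The design uses the sensor only through the next lemma. We work in the setting of Theorem~\ref{thm:sensor}, which includes the identity sensor.

\begin{lemma}[Phase reading]\label{lem:phase}
There is a function $e:\T^n\times V'\to\R^n$, depending on $(F,G)$, with $\|e\|_{0,1}\le Cs$ and the following property. For $z=(\theta,p)\in\T^n\times U$ with action $I$, put
\begin{equation}\label{eq:u}
 u(z,t)=t\omega(I)+b(\theta,I)+e\bigl(\theta+b(\theta,I)+t\omega(I),\,I\bigr).
\end{equation}
Let $t>0$, $0<\eta\le1$, and $\lambda\ge1$. One episode of cost at most $C(\lambda\eta^{-2}+\ct t)$ estimates $u(z,t)$ modulo $\Z^n$ to accuracy $\eta$, with failure probability at most $e^{-\lambda}$.
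\end{lemma}

\begin{proof}
Let $E(\varphi,I)=\bigl(G(\Phi(\varphi+t_i\omega(I),I))\bigr)_{i\le m}$. Each of $G-G_0$, $\Phi-\mathrm{id}$, and $\omega-\nabla K_0$ is $O(s)$ in $\|\cdot\|_{0,1}$, so $\|E-E_0\|_{0,1}\le Cs$. Since $E_0$ is an embedding, a tubular neighborhood provides a known smooth map $\Pi$ into $\T^n$, defined near $E_0(\T^n\times V')$, with $\Pi(E_0(\varphi,I))=\varphi$. Extend it by zero elsewhere. Then $\Pi(E(\varphi,I))=\varphi+e(\varphi,I)$ with $\|e\|_{0,1}\le Cs$.

Reset to $z$. In each of the disjoint windows $[t+t_i,t+t_i+c\eta]$, average $\lceil C\lambda\eta^{-2}\rceil$ readouts. The noiseless signal is uniformly Lipschitz in time. By~\eqref{eq:flow} and the Gaussian tail bound, with probability at least $1-e^{-\lambda}$ the vector of averages is within $c'\eta$ of $E(\theta+b(\theta,I)+t\omega(I),I)$. The constant $c'$ can be made as small as we wish by the choice of $c$ and $C$. Apply $\Pi$ and subtract $\theta$.
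\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
We prove the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:sensor}. Let $h=2^{-J}\le s/\sqrt n$, and put
\[
 \eta=\min\{1,(h^2/\ct)^{1/3}\},
\]
with $\eta=1$ if $\ct=0$. Thus $\eta\ge h^{2/3}$ and $\ct\eta h^{-2}\le\eta^{-2}$. We construct a design with risk at most $Ch^2$ and cost at most $C_sh^{-d}\eta^{-2}$. Taking $h$ comparable to a small multiple of $\sqrt\eps$ then gives the result.

A \emph{root} is a point $a\in h\Z^n$ within distance $4s$ of $V$. There are $O(h^{-n})$ roots. For $a\in U$, write $I_a=\act(0,a)$. The torus through $(0,a)$ is the graph of
\[
 Q(\theta,a)=I_a+W(\theta,I_a),\qquad\text{and}\qquad\|Q-a\|_{1,1}\le Cs .
\]
We first estimate this graph and its frequency for each root.

\paragraph{Tracing one torus.}
Fix a root $a$ and let $A=\nabla^2K_0(a)$. By the twist condition, $\|A^{-1}\|\le C$. Put $c_0=1/(8\sup_{V'}\|\nabla^2K_0\|)$. For $1\le j\le J$, define
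\[
 \eta_j=\max\{\eta,2^{-j}\},\quad
 r_j=(25+n)s4^{-j},\quad
 \delta_j=sh^22^{-(J-j)/3},\quad
 \lambda_j=4(J-j+1).
\]
Note that $\delta_j\le s4^{-j}$ and $\sum_{i\le j}\delta_i\le5\delta_j$.

Let $\Gamma_j=2^{-j}\Z^n/\Z^n$. The node $0$ has level zero, and a node $\theta\in\Gamma_j\setminus\Gamma_{j-1}$ has level $j$. Its \emph{parents} are the points $\theta+2^{-j}w\in\Gamma_{j-1}$, counted with multiplicity, where $w_k=\pm1$ if $2^j\theta_k$ is odd and $w_k=0$ otherwise. The vectors $w$ average to zero. By Taylor's formula, the mean of $Q(\cdot,a)$ over the parents is within $\frac12sn4^{-j}$ of $Q(\theta,a)$.

Set $\widehat Q(0,a)=a$ and process the nodes in order of level. At a node $\theta$ of level $j$, choose one parent $\theta'$ and put $z'=(\theta',\widehat Q(\theta',a))$. Initialize $p$ as the mean of $\widehat Q(\cdot,a)$ over all parents. For $\delta=r_j,r_j/2,r_j/4,\dots$, as long as $\delta>\delta_j$, perform the following step.
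\begin{enumerate}[label=(\roman*)]
\item With $t=c_0\eta_j/\delta$, take phase readings from $z=(\theta,p)$ and from $z'$, with accuracy $s\eta_j$ and failure probability $e^{-\lambda_j}$.
\item Let $\Delta\in[-\frac12,\frac12)^n$ represent the first reading minus the second. Project $A^{-1}\Delta/t$ onto the ball of radius $2\delta$, and subtract the result from $p$.
\end{enumerate}
The final value of $p$ is $\widehat Q(\theta,a)$. The number of steps is deterministic and at most $C(J-j+1)$.

Whatever the readings, $p$ moves by at most $4r_j$ at this node. All reset momenta are therefore within $4\sum_jr_j\le Cs$ of $a$. They lie in $U$, and their actions are within $Cs$ of $a$. On that ball, $I\mapsto\omega(I)-AI$ is $Cs$-Lipschitz. Writing $I,I'$ for the actions of $z,z'$, we obtain from~\eqref{eq:u} that
\begin{equation}\label{eq:compare}
 |u(z,t)-u(z',t)-tA(I-I')|\le Cs\bigl(|\theta-\theta'|+(1+t)|I-I'|\bigr).
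\end{equation}

Suppose that $|I-I'|\le\delta$ before a step and that both readings succeed. Since $|\theta-\theta'|\le\sqrt n\,2^{-j}$, $\delta\le r_j$, and $t\delta=c_0\eta_j$, the right side of~\eqref{eq:compare} is at most $Cs\eta_j$. The difference of the readings thus has a representative within $Cs\eta_j$ of $tA(I-I')$. Because $|tA(I-I')|\le1/8$, that representative is $\Delta$. Consequently
\[
 |A^{-1}\Delta/t-(I-I')|\le Cs\delta .
\]
The projection is inactive. By~\eqref{eq:action}, the action gap after the step is at most $Cs\delta+4s\delta\le\delta/2$.

The \emph{ancestors} of a node are the node itself, its parents, their parents, and so on. We claim that, if all readings at the ancestors of a level-$j$ node $\theta$ succeed, then
\begin{equation}\label{eq:good}
 \bigl|\act(\theta,\widehat Q(\theta,a))-I_a\bigr|\le\sum_{i\le j}\delta_i .
\end{equation}
This holds at level zero. By induction, the parents have action errors at most $5\delta_j$ and momentum errors at most $10\delta_j$. The initial action gap between $z$ and $z'$ is therefore at most
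\[
 2\bigl(10\delta_j+\tfrac12sn4^{-j}\bigr)+5\delta_j\le r_j .
\]
Each step halves the bound on the gap, which ends at most $\delta_j$. Adding the action error of $z'$, which is at most $\sum_{i<j}\delta_i$, proves~\eqref{eq:good}.

We now allow failures. Write $\mathrm{err}(\theta)=|\widehat Q(\theta,a)-Q(\theta,a)|$. On every run, the error at a level-$j$ node exceeds the largest error of its parents by at most $5r_j$. Let $i$ be the lowest level at which an ancestor of $\theta$ has a failed reading. Ancestors of lower level have error at most $10sh^2$ by~\eqref{eq:good}, so
\[
 \mathrm{err}(\theta)\le10sh^2+5\sum_{k\ge i}r_k\le C4^{-i}.
\]
A closed dyadic cube of side $2^{-i}$ contains the parents of each of its nodes of level greater than $i$. Hence $\theta$ has at most $2^n$ ancestors of level $i$, all vertices of one such cube. A union bound and the inequality $e^4>16$ give, for every $\theta\in\Gamma_J$,
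\begin{equation}\label{eq:Qerror}
 \E\,\mathrm{err}(\theta)^2\le Ch^4+C\sum_{i=1}^J16^{-i}(J-i+1)e^{-4(J-i+1)}\le Ch^4 .
\end{equation}

At a level-$j$ node, the values of $t$ sum to at most $2c_0\eta_j/\delta_j$. Also,
\[
 \sum_{j\le J}2^{jn}\eta_j2^{(J-j)/3}
 \le C\eta h^{-n}+h^{-(n-1)}\sum_{j\le J}2^{(J-j)/3}
 \le Ch^{-n}(\eta+h^{2/3})\le C\eta h^{-n}.
\]
By Lemma~\ref{lem:phase}, the cost of tracing the torus is at most
\begin{equation}\label{eq:toruscost}
 C_s\sum_{j\le J}2^{jn}\Bigl[(J-j+1)^2\eta^{-2}+\ct\frac{\eta_j}{\delta_j}\Bigr]
 \le C_sh^{-n}\bigl(\eta^{-2}+\ct\eta h^{-2}\bigr)\le C_sh^{-n}\eta^{-2}.
\end{equation}

\paragraph{Estimating its frequency.}
We use the doubling scheme of robust phase estimation. For small $s$, the value $\omega_0=\nabla K_0(a)$ is within $1/8$ of $\omega(I_a)$, and $|u((0,a),t)-t\omega(I_a)|\le1/16$ for all $t$. For $i=1,\dots,J$, take a phase reading from $(0,a)$ at time $2^i$, with accuracy $1/16$ and $\lambda=2J$. Define $2^i\omega_i$ to be the representative of this reading nearest to $2^i\omega_{i-1}$.

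If the readings succeed, then $|\omega_i-\omega(I_a)|\le2^{-i}/8$ by induction. Indeed, the representative within $1/8$ of $2^i\omega(I_a)$ is within $3/8$ of $2^i\omega_{i-1}$, so it is the one selected. On every run, $|\omega_i-\omega_{i-1}|\le\sqrt n\,2^{-i}$. Thus $\widehat\omega_a=\omega_J$ is bounded, and
\begin{equation}\label{eq:freq}
 \E|\widehat\omega_a-\omega(I_a)|^2\le h^2+CJe^{-2J}\le Ch^2 .
\end{equation}
This step costs $C(J^2+h^{-1})\le Ch^{-n}$. Adding~\eqref{eq:toruscost} and summing over the roots gives total cost $C_sh^{-d}\eta^{-2}$.

\paragraph{Reconstructing the field.}
The function $W$ is a gradient in $\theta$, so it has mean zero and $I_a=\int_{\T^n}Q(\theta',a)\,d\theta'$. Multiply the second identity of~\eqref{eq:dHJ} by $(\partial_aI_a)^\top$. It follows that the field $X=(\dot\theta,\dot p)$ at the point $(\theta,Q(\theta,a))$ is
\begin{equation}\label{eq:reconstruct}
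 \dot\theta=(\partial_aQ)^{-\top}\Bigl(\int_{\T^n}\partial_aQ(\theta',a)\,d\theta'\Bigr)^{\!\top}\omega(I_a),
 \qquad \dot p=(\partial_\theta Q)\,\dot\theta .
\end{equation}

Index by $i$ the $O(h^{-d})$ pairs $(\theta,a)$ in which $\theta\in\Gamma_J$ and $a$ is a root within $3s$ of $V$. Put $z_i=(\theta,Q(\theta,a))$ and $\widehat z_i=(\theta,\widehat Q(\theta,a))$. Estimate $\partial_aQ$ and $\partial_\theta Q$ by forward differences of $\widehat Q$ with step $h$, and estimate the integral by averaging over $\Gamma_J$. By~\eqref{eq:Qerror} and the Lipschitz bound on $\partial Q$, each of the three estimates has mean squared error at most $Ch^2$.

Project the estimates of $\partial_aQ$ and its integral onto the Frobenius ball of radius $1/2$ about $\Id$. Project the estimate of $\partial_\theta Q$ onto the same ball about zero. These balls contain the true values, so the errors do not increase. The formula~\eqref{eq:reconstruct} is Lipschitz on them for bounded frequencies. Substituting the estimates and using~\eqref{eq:freq} gives vectors $\widehat X_i$ with
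\[
 \E|\widehat X_i-X(z_i)|^2\le Ch^2 .
\]

Let $\Lambda$ be a common Lipschitz bound for the fields $X$ of the class. Let $(y_i)$ be the Euclidean projection of $(\widehat X_i)$ onto the closed convex set defined by $|y_i-y_k|_\infty\le\Lambda|\widehat z_i-\widehat z_k|$ for all $i,k$. This set contains $(X(\widehat z_i))$, so
\[
 \sum_i|y_i-X(\widehat z_i)|^2\le\sum_i|\widehat X_i-X(\widehat z_i)|^2 .
\]
Define $\widehat X(z)=\min_i\{y_i+\Lambda|z-\widehat z_i|\}$ coordinatewise. This field is $C$-Lipschitz and takes the value $y_i$ at $\widehat z_i$.

Every point of $\T^n\times V$ equals $(\theta,Q(\theta,a))$ for some $a$ within $2s$ of $V$. Balls of radius $Ch$ about the $z_i$ therefore cover $\T^n\times V$. Since $\widehat X-X$ is $C$-Lipschitz,
\begin{align*}
 \int_{\T^n\times V}|\widehat X-X|^2
 &\le Ch^d\sum_i\bigl(|y_i-X(\widehat z_i)|^2+|\widehat z_i-z_i|^2+h^2\bigr)\\
 &\le Ch^d\sum_i\bigl(|\widehat X_i-X(z_i)|^2+|\widehat z_i-z_i|^2+h^2\bigr).
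\end{align*}
The expectation is at most $Ch^2$. Transporting $\widehat X$ by $\chi$ gives the required estimator.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
Constants in this appendix may depend on $s$, but not on $\ct$ or on the mesh $\ell$. For $\xi\in\{-1,1\}^N$, let $\xi^j$ be the vector with its $j$th sign reversed. An \emph{endpoint family} of mesh $\ell$ and type $\kappa\in\{0,1\}$ consists of $N\ge c\ell^{-d}$ disjoint Borel cells $Z_j\subset D$ and laws $F_\xi$, with flows $\phi^\xi_t$, that satisfy two conditions.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item The difference $F_{\xi^j}-F_\xi$ vanishes outside $Z_j$, is bounded by $C\ell$, and has squared $L^2$ norm at least $c\ell^{d+2}$.
\item For every $x$ and every $t\ge0$,
\[
 |\phi_t^{\xi^j}(x)-\phi_t^\xi(x)|\le
 \begin{cases}
 C\ell^2\,\mathbf 1\{\phi^\xi_t(x)\in Z_j\},&x\notin Z_j,\\
 C\min\{1,\ell^2(1+\kappa t)\},&x\in Z_j.
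 \end{cases}
\]
\end{enumerate}

The next lemma uses Assouad's method \citep{yu}, with divergences summed along an adaptive transcript as in \citet{yuanliu}. Type one needs an additional stopping argument, because the information in an episode grows faster than its cost.

\begin{lemma}\label{lem:testing}
Suppose $\mathcal C$ contains endpoint families of type $\kappa$ for all small $\ell$. Then $\Bv(\mathcal C,\eps)\ge c\eps^{-(d+2)/2}$ for small $\eps$. For any known Lipschitz sensor,
\[
 \Bs(\mathcal C,\eps)\ge
 \begin{cases}
 c\,\eps^{-(d+4)/2},&\kappa=0,\\
 c\,\eps^{-d/2}[1+(\ct/\eps)^{2/3}],&\kappa=1.
 \end{cases}
\]
\end{lemma}

\begin{proof}
Take a procedure with budget $B$ and risk at most $\eps$, and let $P_\xi$ be its transcript law under $F_\xi$. An overline denotes the uniform average over $\xi$ and $j$. By (E1), the squared errors of any estimate on $Z_j$ under $\xi$ and $\xi^j$ sum to at least $c\ell^{d+2}$. Integrating against the minimum of the two transcript laws and summing over cells gives
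\[
 \eps\ge c\ell^2\bigl(1-\overline{\TV(P_\xi,P_{\xi^j})}\bigr).
\]
Choose $\ell$ to be a sufficiently large constant multiple of $\sqrt\eps$. The average total variation then exceeds $1/2$. By the inequalities of Pinsker and Jensen, the average divergence also exceeds $1/2$.

The policy is the same under every law. The chain rule therefore gives
\begin{equation}\label{eq:chain}
 \KL(P_\xi\|P_{\xi^j})=\frac1{2\sigma^2}\,\E_\xi\sum_k|\Delta_{j,k}|^2,
\end{equation}
where $k$ runs over at most $B$ readouts, and $\Delta_{j,k}$ is the change in the mean of readout $k$ when the sign is reversed and the commands are held fixed. For direct readouts, (E1) gives $\sum_j|\Delta_{j,k}|^2\le C\ell^2$, and hence $B\ge cN\ell^{-2}$. For state readouts, (E2) shows that at most two indices $j$ contribute to this sum. If $\kappa=0$, the sum is at most $C\ell^4$, and $B\ge cN\ell^{-4}$. If $\kappa=1$, it is at most $C$, and
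\begin{equation}\label{eq:BN}
 B\ge cN .
\end{equation}

It remains to consider $\kappa=1$ and $\ct>0$. Put $\beta=4B/N$. Let $O_j$ be the event that the episodes with resets in $Z_j$ cost more than $\beta$ in total. On every run, at most $N/4$ of these events occur. Truncate the transcript just before the first episode that would cause $O_j$, and record whether truncation occurred. Let $P_\xi^{(j)}$ be the law of the truncated transcript. For any transcript event $\mathcal E$, the event $\mathcal E\setminus O_j$ is determined by the truncated transcript. Thus
\[
 \TV(P_\xi,P_{\xi^j})\le P_\xi(O_j)+\TV\bigl(P^{(j)}_\xi,P^{(j)}_{\xi^j}\bigr).
\]
The last term consequently has average greater than $1/4$, and the corresponding divergence has average greater than $1/8$.

The truncated transcript has at most $\beta$ readouts following a reset in $Z_j$, each taken at a time at most $\beta/\ct$. Let $n_j$ count the readouts of the full transcript at which the true state lies in $Z_j$. Applying~\eqref{eq:chain} to the truncated policy and using (E2) gives
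\[
 \KL\bigl(P^{(j)}_\xi\|P^{(j)}_{\xi^j}\bigr)\le C\ell^4\bigl[\beta(1+\beta/\ct)^2+\E_\xi n_j\bigr].
\]
Since $\sum_jn_j\le B$, averaging yields $\beta(1+\beta/\ct)^2\ge c\ell^{-4}$. By~\eqref{eq:BN} and $\ct\le1$, we have $1+\beta/\ct\le C\beta/\ct$. Hence $\beta\ge c(\ct/\ell^2)^{2/3}$. Together with~\eqref{eq:BN}, this proves the lemma.
\end{proof}

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$.

\begin{proof}[Proof of Theorem~\ref{thm:nogain}(a)]
By adding a small constant to $F_0$ if necessary, choose $F_1\in\mathcal L_{s/2}$ that does not vanish on some closed cube in $D$. Pack this cube with $N\asymp\ell^{-d}$ disjoint cells $Z_j=x_j+(0,\ell)^d$. For a small constant $\alpha>0$, put
\[
 g_\xi(x)=\alpha\ell^2\sum_j\xi_j\psi\Bigl(\frac{x-x_j}\ell\Bigr),\qquad
 w_\xi=F_1\cdot\nabla g_\xi,\qquad F_\xi=\frac{F_1}{1+w_\xi}.
\]
Then $|w_\xi|\le C\alpha\ell$ and $\operatorname{Lip}w_\xi\le C\alpha$, so $F_\xi\in\mathcal L_s$. On $Z_j$,
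\[
 F_{\xi^j}-F_\xi=2\xi_j\alpha\ell\,\Bigl[F_1(x_j)\cdot\nabla\psi\Bigl(\frac{x-x_j}\ell\Bigr)\Bigr]F_1(x_j)+O(\ell^2).
\]
No nonzero directional derivative of $\psi$ vanishes identically, so $\int|v\cdot\nabla\psi|^2\ge c|v|^2$. This proves (E1).

The flow is $\phi^\xi_t(x)=\phi^{F_1}_\tau(x)$, where $\tau$ is the unique solution of
\[
 \tau+g_\xi(\phi^{F_1}_\tau(x))-g_\xi(x)=t .
\]
Indeed, the left side has derivative $1+w_\xi\ge1/2$ in $\tau$. If neither $x$ nor $\phi^\xi_t(x)$ belongs to $Z_j$, the same $\tau$ solves the equation for $\xi^j$. In every case, reversing the sign changes the left side by at most $C\ell^2$, and so changes $\tau$ by at most $C\ell^2$. This is (E2) with $\kappa=0$. Lemma~\ref{lem:testing} and~\eqref{eq:baseline} complete the proof.
\end{proof}

\begin{lemma}[Symplectic families]\label{lem:symplectic}
Let $V_1\subset\R^n$ be a closed cube, and let a smooth symplectic chart defined near $\T^n\times V_1$ map this set into $D$. Suppose that a law $F_1$ has a smooth Hamiltonian $K_1(p)$ in this chart, with $\nabla K_1\ne0$ on $V_1$. For every $s'>0$ and all small $\ell$, there is an endpoint family of type one with $\|F_\xi-F_1\|_{0,1}\le s'$. Its Hamiltonians differ from $K_1$ by functions supported in the interior of $\T^n\times V_1$. They solve~\eqref{eq:HJ} with $K=K_1$, $S(0,I)=0$, and $\|\partial_\theta S\|_{1,1}\le s'$. If $K_1$ is affine on $V_1$, the family has type zero.
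\end{lemma}

\begin{proof}
Pack $(0,1)^n\times V_1$ with $N\asymp\ell^{-d}$ disjoint cells $Z_j=z_j+(0,\ell)^d$, where $z_j=(\theta_j,p_j)$. Put
\[
 S_\xi(z)=\alpha\ell^3\sum_j\xi_j\psi\Bigl(\frac{z-z_j}\ell\Bigr),
\]
and define $\Psi_{1,\xi},\Psi_{2,\xi},\Phi_\xi$ by~\eqref{eq:maps}. For small $\alpha$, these maps are diffeomorphisms within $C\alpha$ of the identity in $\|\cdot\|_{1,1}$. They fix every point outside the cells, preserve each cell, and move points by at most $C\ell^2$. Their restrictions to $Z_j$ depend only on $\xi_j$.

Define $H_\xi$ by $H_\xi(\Psi_{2,\xi}(\theta,I))=K_1(I)$, which is~\eqref{eq:HJ}. Let $F_\xi$ be its Hamiltonian field on the cells and $F_1$ elsewhere. Since $\|H_\xi-K_1\|_{1,1}\le C\alpha$, a small fixed $\alpha$ gives the stated norm bounds.

By~\eqref{eq:dHJ}, for $z\in Z_j$ the component $\dot p$ of the field at $\Psi_{2,\xi}(z)$ equals
\[
 \xi_j\alpha\ell\,(\partial_\theta^2\psi)\Bigl(\frac{z-z_j}\ell\Bigr)\nabla K_1(p_j)+O(\ell^2),
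\]
and the component $\dot\theta$ equals $\nabla K_1(p_j)+O(\ell)$. The fields are uniformly Lipschitz, so the same expansions hold at $z$. A nonzero compactly supported function is not affine along all lines of a fixed direction. Hence $\int|(\partial^2_\theta\psi)v|^2\ge c|v|^2$, and (E1) follows.

The set $\T^n\times V_1$ is invariant under all these flows, and the flows coincide outside it. Inside it, \eqref{eq:flow} gives
\[
 \phi^\xi_t=\Phi_\xi\circ R_t\circ\Phi_\xi^{-1},\qquad R_t(\varphi,I)=(\varphi+t\nabla K_1(I),I).
\]
If $x\notin Z_j$, the point $y=R_t(\Phi_\xi^{-1}(x))$ does not depend on $\xi_j$. Its images under $\Phi_\xi$ and $\Phi_{\xi^j}$ differ by at most $C\ell^2$. They differ only if $y\in Z_j$, or equivalently $\phi^\xi_t(x)\in Z_j$. If $x\in Z_j$, the two preimages of $x$ differ by at most $C\ell^2$. The map $R_t$ is $(1+Ct)$-Lipschitz, and is an isometry if $K_1$ is affine. Both trajectories also remain in a fixed compact set. This proves (E2).
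\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:main} and~\ref{thm:sensor} and Proposition~\ref{prop:vel}]
Apply Lemma~\ref{lem:symplectic} with $F_1=F_0$, $V_1=V$, and $s'=s$. The family lies in $\mathcal I_s$. Lemma~\ref{lem:testing}, with the identity sensor or with $G=G_0$, gives the lower bounds. The upper bounds are those of Appendix~\ref{app:upper} and~\eqref{eq:baseline}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}(b)]
Let $\nabla^2K_0(p_*)=0$ with $p_*\in V$. Using a cutoff at scale $r$, replace $K_0$ by its affine Taylor polynomial on the ball of radius $r$ about $p_*$. The resulting function $K_1$ differs from $K_0$ by $O(r)$ in $C^2$. For small $r$, its law belongs to $\mathcal I_{s/2}$. Apply Lemma~\ref{lem:symplectic} with $s'=s/2$ and a cube $V_1$ contained in both $V$ and the ball. This gives families of type zero in $\mathcal I_s$. Lemma~\ref{lem:testing} and~\eqref{eq:baseline} complete the proof.
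\end{proof}

\begin{lemma}[Regions of constant frequency]\label{lem:island}
Let $n\ge2$. There are smooth Hamiltonians $H_1$, arbitrarily close to $K_0$ in $C^2$ and equal to it outside a compact subset of $\T^n\times\operatorname{int}V$, with the following property. For some cube $V_1$, a smooth symplectic embedding of a neighborhood of $\T^n\times V_1$ into $\T^n\times V$ turns $H_1$ into a nonconstant affine function of the actions.
\end{lemma}

\begin{proof}
We make successive perturbations, each as small as desired in $C^2$ once the earlier ones are fixed. Translate the actions so that $0\in\operatorname{int}V$, and ignore additive constants.

First replace $K_0$ near $0$ by its quadratic Taylor polynomial, using a cutoff at a small scale. Then add a small quadratic polynomial times a fixed cutoff. In this way we arrange that, near $p=0$, the Hamiltonian is $\nu\cdot p+\frac12p^\top Ap$, where $\nu$ is a nonzero multiple of a primitive integer vector and the quadratic form is nondegenerate on $\nu^\perp$. A change $(\theta,p)\mapsto(M^{-\top}\theta,Mp)$ with $M\in GL_n(\Z)$ makes the linear term $\nu_1p_1$, with $\nu_1\ne0$.

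Write $\theta_\perp,p_\perp$ for the last $n-1$ coordinates. Completing the square gives an invertible matrix $T$ and a vector $w$ for which the substitution $p_\perp=Ty+p_1w$ yields
\[
 \nu_1p_1+\frac\gamma2p_1^2+\frac12\sum_{i=2}^n\epsilon_iy_i^2,\qquad\epsilon_i=\pm1 .
\]
Near $\theta_\perp=0$, the variables $\theta_1'=\theta_1+w\cdot\theta_\perp\in\T$ and $x=T^\top\theta_\perp$ are conjugate to $p_1$ and $y$.

Next add $\frac12\mu^2\sum_{i\ge2}\epsilon_ix_i^2$, multiplied by a fixed cutoff equal to one near the circle $\{p_1=0,\ x=y=0\}$. Take $\mu=2\pi|\nu_1|/k$ with $k$ a large integer. The perturbation is $O(k^{-2})$ in $C^2$. Let $(\varphi_i,a_i)\in\T\times(0,\infty)$ be action--angle variables of the $i$th oscillator, so that $\frac12(y_i^2+\mu^2x_i^2)=\mu a_i/2\pi$. Choose $k'=\pm k$ with $\epsilon_2\mu/2\pi=\nu_1/k'$, and set
\[
 \vartheta=\theta_1'-k'\varphi_2\in\T,\qquad a_2'=a_2+k'p_1 .
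\]
This change is symplectic, since $p_1\,d\vartheta+a_2'\,d\varphi_2=p_1\,d\theta_1'+a_2\,d\varphi_2$. Where the cutoff equals one, the Hamiltonian is
\[
 \frac{\nu_1}{k'}a_2'+\frac\gamma2p_1^2+\frac\mu{2\pi}\sum_{i\ge3}\epsilon_ia_i .
\]

Finally, fix positive values of $a_2',a_3,\dots,a_n$ so small that the torus with these values and $\vartheta=p_1=0$ lies inside that region. Add $\frac12\gamma\mu_1^2\vartheta^2$, multiplied by a fixed cutoff equal to one near this torus, with $\mu_1>0$ small. Introduce oscillator variables $(\varphi_1,a_1)$ with $\frac12(p_1^2+\mu_1^2\vartheta^2)=\mu_1a_1/2\pi$. For small positive $a_1$ and the other actions near their fixed values, the Hamiltonian is linear in $(a_1,a_2',a_3,\dots,a_n)$. It is nonconstant because $\nu_1\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}(c)]
Choose $H_1$ in Lemma~\ref{lem:island} so that its law belongs to $\mathcal H_{s/2}$. Apply Lemma~\ref{lem:symplectic} in the new chart, with $s'=s/2$. The perturbations of $H_1$ have compact support in that chart, so the resulting laws belong to $\mathcal H_s$. The families have type zero. Lemma~\ref{lem:testing} and~\eqref{eq:baseline} complete the proof.
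\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planar}]
We show that $\mathcal H_s\subset\mathcal I_{Cs}$ for small $s$, with $C$ independent of $s$. Let $F\in\mathcal H_s$, and normalize its Hamiltonian so that $\|H-K_0\|_{1,1}\le Cs$. Since $K_0'\ne0$, the function $K_0^{-1}\circ H$ is within $Cs$ of $p$ in $\|\cdot\|_{1,1}$. Inverting in $p$ gives a function $P(\theta,y)$ with
\[
 H(\theta,P(\theta,y))=K_0(y),\qquad\|P-y\|_{1,1}\le Cs,
\]
for $y$ in a fixed neighborhood of $V'$. The map $y\mapsto\int_\T P(\theta,y)\,d\theta$ has an inverse $y(I)$ on $V'$, again within $Cs$ of the identity in $\|\cdot\|_{1,1}$.

The function $W(\theta,I)=P(\theta,y(I))-I$ has mean zero in $\theta$ and satisfies $\|W\|_{1,1}\le Cs$. Hence $S(\theta,I)=\int_0^\theta W(\theta',I)\,d\theta'$ is periodic. Together with $K=K_0\circ y$, it solves~\eqref{eq:HJ} with the required bounds.

Thus $\mathcal I_s\subset\mathcal H_s\subset\mathcal I_{Cs}$. The two cases follow from Theorem~\ref{thm:main} and Theorem~\ref{thm:nogain}(b), and the last assertion is Proposition~\ref{prop:vel}.
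\end{proof}

\end{document}
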